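# Asymptotically Exact Instance-Optimality for Smooth Models under Pure Differential Privacy, and the Price of Adding Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the exact local asymptotic minimax risk of estimation under pure $\varepsilon$-differential privacy in the central model. The result covers identifiable parametric families of fixed dimension that are continuously differentiable in total variation with injective derivative. The loss is a power of a seminorm, and the budget satisfies $n\varepsilon\to\infty$ and $\varepsilon\sqrt n\to\sigma<\infty$. The risk is an infimum of linear programs over private mechanisms for a Gaussian shift, and a single mechanism attains it simultaneously throughout a compact convex parameter set.

For a scalar linear target and squared loss, we compare this risk with an explicit formula: the variance of the best bounded influence function with Laplace noise. The ratio always lies in $[c_\star,1]$. We identify the best possible $c_\star$ and show that $25/27\le c_\star<0.96$. The formula is nevertheless not exact. If $\sigma>0$ and the score of a one-parameter model takes arbitrarily small nonzero values, as for the Gaussian mean, then no statistic plus independent noise is asymptotically efficient.

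## 1. Introduction

Without privacy, the difficulty of each instance of a smooth estimation problem is known exactly. The local asymptotic minimax theorem (Hájek, 1972; Le Cam, 1972) assigns a risk to every parameter, and one estimator attains all of these risks at once. This paper proves a corresponding theorem for pure differential privacy.

When $\varepsilon$ is not too small, privacy has no first-order cost (Smith, 2011). For smaller budgets, existing results describe rates.

- Canonne et al. (2019) show that a noisy clipped likelihood ratio tests two simple hypotheses with optimal sample complexity, up to constants.
- McMillan et al. (2022) obtain locally minimax rates for one-parameter exponential families, and ask for a suitable theory in higher dimensions.
- Asi, Duchi, Haque, Li and Ruan (2024) treat scalar functionals of general families through the divergence
$$D_\varepsilon(P,Q)=\int (P-Q)\Big[\log\frac PQ\Big]_{-\varepsilon}^{\varepsilon},$$
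where $[\cdot]_a^b$ denotes clipping to $[a,b]$. Their lower bound is the local modulus of $D_\varepsilon$. Their T-mechanism matches it up to a factor of the metric entropy inside the modulus.

These results leave open what the risk of an instance actually is, and whether clipping and adding noise attains it.

Exact constants are known in neighboring settings. Steinberger (2024) develops efficiency theory for local privacy, and Takakura (2026) finds sharp constants for moment estimation in the add-remove model. Chen et al. (2026) construct Gaussian-private tests with relative efficiency one. Asiaee and Pal (2026) compute the variance inflation caused by perturbing a sufficient statistic with Gaussian noise. We know of no earlier exact bound over all pure private estimators in general smooth models, in the regime where privacy has a first-order cost.

The classical proof does not carry over. It reduces the data to the average score, whereas privacy constrains a mechanism in every direction in which a record can be changed. Our limit problem retains these directions.

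### 1.1. Our contributions

We work with smooth parametric families (conditions (C1) and (C2) below) and budgets such that
$$n\varepsilon\to\infty,\qquad \varepsilon\sqrt n\to\sigma\in[0,\infty).\tag{1}$$
Errors are then of order $1/(n\varepsilon)$. Privacy dominates when $\sigma=0$, and privacy and sampling contribute at the same order when $\sigma>0$.

**An exact lower bound (Section 2).** We define a quantity $R(\theta)$ through private estimation of a Gaussian shift. We show that it lower bounds the local asymptotic risk of every $\varepsilon$-private estimator. The parameter may be a vector, and the Fisher information may be infinite.

**A mechanism that attains it everywhere (Section 3).** One sequence of $\varepsilon$-private estimators has risk at most $R(\theta)+o(1)$, uniformly in $\theta$. Adapting to the instance therefore loses neither a logarithm nor a constant.

**A closed form and its sharp accuracy (Section 4.1).** Consider a target $v^\top\theta$ under squared loss, and let $s_\theta$ be the score. Put
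$$V(\theta)=\inf\big\{\sigma^2\operatorname{Var}_\theta\psi+2\operatorname{osc}(\psi)^2:\ \mathbb E_\theta[\psi s_\theta]=v\big\},\tag{2}$$
where $\operatorname{osc}\psi=\sup\psi-\inf\psi$. This is a bounded-influence problem of the kind studied by Hampel (1974) and Rieder (1994). Such influence functions have been used for privacy by Dwork and Lei (2009) and Avella-Medina (2021). We prove
$$c_\star V(\theta)\le R(\theta)\le V(\theta)$$
with the best possible constant $c_\star\ge25/27$. Thus $V$ exceeds the exact risk by at most 8%.

**Adding noise is inefficient (Section 4.2).** Let $\sigma>0$, and take a one-parameter model whose score has arbitrarily small nonzero values. Every statistic plus independent noise has local risk at least $V$, even if it is tuned to the true parameter. Yet $R<V$.

**Infinite-dimensional models (Section 5).** The lower bound $c_\star V$ extends to pathwise differentiable functionals with any linear tangent space, with no entropy condition.

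Our results are asymptotic. The exact constant is variational in general, and we make no claim about the running time of the mechanism that attains it.

### 1.2. Problem Setting

We observe $\mathcal S=(S_1,\dots,S_n)\sim P_\theta^n$ on a measurable space $\mathbb S$. The parameter lies in a compact convex set $\Theta\subset\mathbb R^d$ with nonempty interior. We assume the following.

**(C1)** (Smoothness) The map $\theta\mapsto P_\theta$ is continuously differentiable in total variation on a neighborhood of $\Theta$.

**(C2)** (Identifiability) This map is injective on $\Theta$, and its derivative is injective at each $\theta\in\Theta$.

The derivative $\dot P_\theta$ vanishes on null sets of $P_\theta$. Hence $\dot P_\theta=s_\theta P_\theta$ for an integrable, mean-zero score $s_\theta:\mathbb S\to\mathbb R^d$. Examples include minimal exponential families, and location families on the line with an absolutely continuous density $f$ such that $f'\in L^1$.

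The loss is $\ell(z)=\nu(z)^p$, where $\nu$ is a nonzero seminorm and $p\ge1$. We write $\ell_b=\min(\ell,b)$, and $|\cdot|$ for the Euclidean norm. We let $Q$ be the orthogonal projection onto $(\ker\nu)^\perp$. Conditions (1), (C1) and (C2) are in force through Section 4.

**Definition 1 (Differential privacy; Dwork et al., 2006).** An algorithm $\mathcal A$ is $\varepsilon$-DP if $\Pr(\mathcal A(\mathcal S)\in E)\le e^\varepsilon\Pr(\mathcal A(\mathcal S')\in E)$ for every event $E$ whenever $\mathcal S'$ is obtained from $\mathcal S$ by replacing one record.

**Definition 2 (Local asymptotic risk).** For estimators $\mathcal A=(\mathcal A_n)$, let
$$\mathsf{Err}_n(\mathcal A,\theta)=\mathbb E_\theta\,\ell\big(n\varepsilon(\mathcal A_n(\mathcal S)-\theta)\big),$$
$$\mathsf{Loc}(\mathcal A,\theta_0)=\lim_{M\to\infty}\liminf_{n\to\infty}\sup_{|\theta-\theta_0|\le M/(n\varepsilon)}\mathsf{Err}_n(\mathcal A,\theta).$$

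### 1.3. Preliminaries

**Summaries.** A *summary* is a bounded measurable map $\Psi:\mathbb S\to\mathbb R^k$, for any $k$. Let $H$ be the span of the differences $\Psi(x)-\Psi(x')$. Give $H$ the norm $\|\cdot\|$ whose unit ball is the closed convex hull of these differences. The dual norm of $a$ is then $\operatorname{osc}(a^\top\Psi)$. Every signed measure $\mu$ of total mass zero satisfies
$$\Big\|\int\Psi\,d\mu\Big\|\le\tfrac12|\mu|(\mathbb S).\tag{3}$$
We identify a finite partition $\Pi$ with its vector of cell indicators. In that case $\|y\|=\frac12\sum_j|y_j|$.

**The private Gaussian experiment.** Given $\theta$ and $\Psi$, observe
$$Y=Bh+\sigma W,\qquad B=\mathbb E_\theta[\Psi s_\theta^\top],\qquad W\sim N(0,\operatorname{Cov}_\theta\Psi),$$
where $h\in\mathbb R^d$ is unknown. A Markov kernel $K$ is *$\lambda$-private* if
$$K(\cdot\mid y)\le e^{\lambda\|y-y'\|}K(\cdot\mid y')\quad\text{for all }y,y'\in H.$$
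This is metric privacy (Chatzikokolakis et al., 2013). It implies that the two laws are within $\lambda\|y-y'\|$ in total variation. We write $Z$ for the output of the kernel.

**Definition 3 (Private Gaussian risk).** A function $F:H\to\mathbb R$ is *admissible* if it is 1-Lipschitz and $\int_{\mathbb R^d}e^{-F(y-Bz)}dz=1$ for every $y\in H$. Define
$$R_\Psi(\theta)=\inf_{F\text{ admissible}}\mathbb E\int\ell(z)\,e^{-F(\sigma W-Bz)}dz,\qquad R(\theta)=\inf_\Psi R_\Psi(\theta).$$

The first infimum is a linear program in the function $e^{-F}$. An admissible $F$ defines a 1-private kernel with density $z\mapsto e^{-F(y-Bz)}$, whose risk does not depend on $h$. This kernel is an exponential mechanism (McSherry and Talwar, 2007) that spends no budget on normalization.

**Lemma 4.** There are a finite partition $\Pi_0$, with cell probabilities $\pi(\theta)$ and derivative matrix $B_\theta$, and a constant $c>0$ such that, for all $\theta,\theta'\in\Theta$ and all $h$,
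$$\|\pi(\theta)-\pi(\theta')\|\ge c|\theta-\theta'|,\qquad \|B_\theta h\|\ge c|h|.$$

**Proof.** Consider the measures $(P_\theta-P_{\theta'})/|\theta-\theta'|$ for $\theta\ne\theta'$, together with $h^\top\dot P_\theta$ for $|h|=1$. By (C1) they form a compact set in total variation, and by (C2) none is zero. Hence there are finitely many events such that each of these measures gives one of the events a mass bounded away from zero. Take the partition that they generate. ∎

Suppose $\Pi$ refines $\Pi_0$. Merging cells and applying the pseudoinverse of $B_\theta$ gives a linear map $\Gamma$ with
$$\Gamma B=I,\qquad|\Gamma y|\le C_0\|y\|,\qquad\mathbb E|\sigma\Gamma W|^2\le C_0^2.\tag{4}$$
Up to an additive constant, $|\Gamma y|/C_0$ is admissible. Therefore $R(\theta)\le R_\Pi(\theta)\le C_1$. The constants $C_0$ and $C_1$ depend on neither $\theta$ nor $\Pi$.

## 2. Local Minimax Lower Bounds

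**Theorem 5.** Every sequence $\mathcal A$ of $\varepsilon$-DP estimators satisfies $\mathsf{Loc}(\mathcal A,\theta_0)\ge R(\theta_0)$ at every interior point $\theta_0$ of $\Theta$.

Over a bounded range of local parameters, a private estimator can be simulated from a fine histogram. The difficulty is that the histogram must become finer as the range grows. The next proposition replaces all these histograms by a single one.

Define
$$\delta_\Pi(\theta)=\tfrac12\mathbb E_\theta\big|s_\theta-\mathbb E_\theta[s_\theta\mid\Pi]\big|.$$
Refining $\Pi_0$ can make this arbitrarily small. Call a number $r$ *$b$-feasible at $\theta$* if, for each $M$, some summary and some 1-private kernel satisfy $\mathbb E\,\ell_b(Z-h)\le r$ for all $|h|\le M$.

**Proposition 6.** For each $\eta\in(0,1)$ there are $b,\delta>0$ such that the following holds for all $\theta\in\Theta$. If $r\le C_1+1$ is $b$-feasible at $\theta$, and $\Pi$ refines $\Pi_0$ with $\delta_\Pi(\theta)\le\delta$, then $R_\Pi(\theta)\le r+2\eta$.

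**Corollary 7.**

(a) If a 1-private kernel for some summary has $\sup_h\mathbb E\,\ell(Z-h)\le r$, then $R(\theta)\le r$.

(b) The function $R$ is continuous on $\Theta$.

Both statements are proved in Appendix B.

**Proof of Theorem 5.** Let $r=\mathsf{Loc}(\mathcal A,\theta_0)$. We may assume $r\le C_1$. Fix $\eta\in(0,1)$ and take $b$ from Proposition 6. It suffices to show that $r+\eta$ is $b$-feasible, since then $R(\theta_0)\le r+3\eta$.

Fix $M$. Pass to a subsequence along which the supremum in Definition 2 converges to a limit at most $r$.

*Bounded outputs.* Put $Z_n=n\varepsilon\,Q(\mathcal A_n-\theta_0)$, and replace it by zero when $\nu(Z_n)>2\max_{|h|\le M}\nu(h)$. This does not increase $\ell(Z_n-h)$ for any $|h|\le M$. Now $Z_n$ lies in a fixed compact set.

*Reduction to counts.* Choose a partition $\Pi'=\{A_j\}$ with $bM\delta_{\Pi'}(\theta_0)\le\eta$ and with cell probabilities $\pi_j=P_{\theta_0}(A_j)>0$. Given a count vector $N$, draw $N_j$ records from $P_{\theta_0}(\cdot\mid A_j)$ for each $j$, shuffle them, and compute $Z_n$. Denote the resulting law by $K_n(\cdot\mid y)$, where $y=\varepsilon(N-n\pi)$.

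The datasets generated from $N$ and $N'$ can be coupled to differ in at most $\|N-N'\|$ records. By group privacy, $K_n$ is 1-private on its domain.

Let $\theta_n=\theta_0+h/(n\varepsilon)$ with $|h|\le M$. If the counts come from $P_{\theta_n}^n$, the generated records are i.i.d. from
$$\tilde P_n=\sum_jP_{\theta_n}(A_j)P_{\theta_0}(\cdot\mid A_j).$$
Differentiability gives
$$n\varepsilon\|\tilde P_n-P_{\theta_n}\|_{\rm TV}\le M\delta_{\Pi'}(\theta_0)+o(1).$$
Each changed record moves the output law by at most $\varepsilon$ in total variation. Coupling the records therefore shows that $K_n$ has $\ell_b$-risk at most $r+\eta+o(1)$ under $\theta_n$.

*Passage to the limit.* Since $\varepsilon\to0$ and $n\varepsilon\to\infty$, each $y\in H$ is a limit of points $y_n$ in the domain of $K_n$. The kernels are equicontinuous in total variation and have a common compact support. A diagonal argument gives a subsequence and a 1-private kernel $K$ such that $K_n(\cdot\mid y_n)\Rightarrow K(\cdot\mid y)$ whenever $y_n\to y$.

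Under $\theta_n$, the central limit theorem gives $\varepsilon(N-n\pi)\Rightarrow Bh+\sigma W$. As $\ell_b$ is bounded and continuous, $K$ has $\ell_b$-risk at most $r+\eta$ for every $|h|\le M$. ∎

## 3. An Efficient Mechanism

Our mechanism uses a small fraction of the records to locate the parameter. It then runs a nearly optimal kernel from Definition 3 on the rest. Fix $\eta\in(0,1/2)$, and put $n_0=\lceil\eta n\rceil$ and $n_1=n-n_0$.

**The pilot.** Add independent Laplace noise of scale $2/\varepsilon$ to the $\Pi_0$-counts of the first $n_0$ records. Let $\tilde\theta\in\Theta$ be a measurable minimizer of the $\ell_1$ distance from these noisy counts to $n_0\pi(\cdot)$.

By Lemma 4, $|\tilde\theta-\theta|$ is at most $C/n_0$ times the $\ell_1$ error of the noisy counts. Since $n\varepsilon^2$ is bounded, Hoeffding's inequality gives a constant $c_1>0$ such that
$$\sup_{\theta\in\Theta}\mathbb E_\theta\exp\big(c_1\eta\,n\varepsilon|\tilde\theta-\theta|\big)\le2.\tag{5}$$

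**Local kernels.** For each $t\in\Theta$, choose a summary $\Psi_t$ and an admissible $F_t$ with risk at most $R(t)+\eta$. Write $B_{t,\theta}$ and $W_{t,\theta}$ for the matrix and the noise of $\Psi_t$ at $\theta$. Set
$$\rho_t(w)=\int\ell(z)e^{-F_t(w-B_{t,t}z)}dz.$$
The function $\log\rho_t$ is 1-Lipschitz.

By (C1) and Corollary 7(b), there is $r_t>0$ such that every $\theta\in\Theta$ within $2r_t$ of $t$ satisfies
$$\|(B_{t,\theta}-B_{t,t})h\|\le c_1\eta^2|h|\quad\text{for all }h,\tag{6}$$
$$\mathbb E\,\rho_t\big(\sigma\sqrt{1-\eta}\,W_{t,\theta}+\sigma\sqrt\eta\,W'_{t,t}\big)\le R(\theta)+2\eta,\tag{7}$$
where the two Gaussian vectors are independent. Cover $\Theta$ by finitely many open balls with centers $t$ and radii $r_t$.

**The mechanism.** Select the first ball that contains $\tilde\theta$, and let $t$ be its center. Compute
$$Y=\varepsilon\sum_{i>n_0}\big(\Psi_t(S_i)-\mathbb E_{\tilde\theta}\Psi_t\big)+\sigma\sqrt\eta\,W'_{t,t}.$$
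Then draw and output
$$Z\sim e^{-F_t(Y-B_{t,t}z)}dz,\qquad\hat\theta=\tilde\theta+\frac{Z}{n_1\varepsilon}.\tag{M.1}$$
If $\nu(\hat\theta-\tilde\theta)$ exceeds twice the $\nu$-diameter of $\Theta$, output $\tilde\theta$ instead.

**Theorem 8.** The mechanism (M.1) is $\varepsilon$-DP. If $\eta$ tends to zero sufficiently slowly with $n$, the resulting sequence $\mathcal A^\star$ satisfies
$$\limsup_{n\to\infty}\ \sup_{\theta\in\Theta}\big(\mathsf{Err}_n(\mathcal A^\star,\theta)-R(\theta)\big)\le0.$$
Consequently $\mathsf{Loc}(\mathcal A^\star,\theta_0)=R(\theta_0)$ at every interior point $\theta_0$.

**Proof.** A record in the first block enters only through the $\varepsilon$-DP pilot. A record in the second block moves $Y$ by at most $\varepsilon$ in norm, and the kernel is 1-private. This proves privacy.

For accuracy, first keep $\eta$ fixed. The final replacement never increases the loss, and it bounds the scaled loss by $(Cn\varepsilon)^p$. Let $r_*$ be the smallest radius in the cover. By (5), the event $|\tilde\theta-\theta|>r_*$ contributes $o(1)$ to the risk, uniformly in $\theta$.

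Condition on a pilot outside this event. The segment from $\tilde\theta$ to $\theta$ then lies within $2r_t$ of the selected center. Put $h=n_1\varepsilon(\theta-\tilde\theta)$. Integrating (6) along the segment gives $Y-B_{t,t}h=w_n+e$, where $\|e\|\le c_1\eta^2|h|$ and
$$w_n=\varepsilon\sum_{i>n_0}\big(\Psi_t(S_i)-\mathbb E_\theta\Psi_t\big)+\sigma\sqrt\eta\,W'_{t,t}.$$
Therefore
$$\mathbb E[\ell(Z-h)\mid\tilde\theta]=\mathbb E[\rho_t(w_n+e)\mid\tilde\theta]\le e^{c_1\eta^2|h|}\,\mathbb E\rho_t(w_n).$$

Along every convergent sequence of parameters, $w_n$ converges in law to the Gaussian vector in (7). It is uniformly sub-Gaussian, and $\rho_t(w)\le\rho_t(0)e^{\|w\|}$. Hence $\mathbb E\rho_t(w_n)$ converges to the left side of (7), uniformly over $\theta$ and the finitely many centers.

By (5) and Jensen's inequality, $\mathbb E e^{c_1\eta^2|h|}\le2^\eta$. We obtain, uniformly in $\theta$,
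$$\mathsf{Err}_n\le(1-\eta)^{-p}\,2^\eta\,(R(\theta)+2\eta)+o(1).$$
Since $R$ is bounded, a diagonal choice of $\eta\to0$ proves the uniform bound. The last claim follows from the continuity of $R$ and Theorem 5. ∎

## 4. Scalar Targets and the Price of Adding Noise

In this section $\ell(z)=(v^\top z)^2$ with $v\ne0$, and $v=1$ when $d=1$. The letter $L$ denotes an independent standard Laplace variable, with density $\frac12e^{-|x|}$ and variance 2.

### 4.1. A closed form with a sharp constant

For $t\sim N(0,1/a)$, define
$$m(a)=\mathbb E\big(t-\mathbb E[t\mid t+L]\big)^2,\qquad c_\star=\inf_{a>0}\big(a+\tfrac12\big)m(a).$$
The best linear estimator of $t$ has error $1/(a+\frac12)$. So $c_\star$ measures the most that nonlinearity can gain in this one-dimensional problem.

**Theorem 9.** With $V$ defined by (2), the following hold.

(a) $c_\star V(\theta)\le R(\theta)\le V(\theta)$, and $R(\theta)=V(\theta)$ when $\sigma=0$.

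(b) $25/27\le c_\star<0.96$.

(c) The infimum of $R/V$ over models and values of $\sigma$ equals $c_\star$, already for one-parameter models on four points.

The proof of (a) reveals the Gaussian part of the observation for free, and finds the best private use of the remainder. For the second step we need a continuous form of the universal optimality theorem of Ghosh et al. (2012); see also Fernandes et al. (2021). We include a short proof.

**Lemma 10.** Let $t$ have any prior with finite variance. Suppose $Z$ is drawn from a kernel that is 1-private in $t$ for the usual metric on $\mathbb R$. Then
$$\mathbb E(Z-t)^2\ge\mathbb E\big(t-\mathbb E[t\mid t+L]\big)^2.$$

**Proof.** Squared loss is a mixture of testing losses:
$$(z-t)^2=2\int\big[(x-t)_+1\{z>x\}+(t-x)_+1\{z\le x\}\big]dx.$$
Fix $x$ and let $\varphi(t)=\Pr(Z>x\mid t)$. If $\varphi$ is identically 0 or 1, it is already the acceptance probability of a test based on $t+L$.

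Otherwise privacy gives $|\varphi'|\le\min(\varphi,1-\varphi)$ almost everywhere. Hence $\varphi=\Lambda\circ g$, where $\Lambda$ is the Laplace distribution function and $g$ is 1-Lipschitz. Replace $\varphi(t)$ by
$$\Lambda\big(g(x)+t-x\big)=\Pr\big(t+L>x-g(x)\mid t\big).$$
This can only decrease $\varphi$ for $t<x$ and increase it for $t>x$, so the testing loss does not grow.

Among tests based on $t+L$, the best one is $1\{\mathbb E[t\mid t+L]>x\}$. Integrating over $x$ proves the lemma. ∎

**Proof of Theorem 9(a).** For the upper bound, use a feasible $\psi$ in (2) as the summary. Output $Z$ with $v^\top Z=Y+\operatorname{osc}(\psi)L$, and apply Corollary 7(a).

For the lower bound, fix a summary and an admissible $F$. The matrix $B$ is then injective. Let $\Sigma=\operatorname{Cov}_\theta\Psi$, and consider the following pair of dual norms on $H$:
$$N(u)^2=\sigma^2u^\top\Sigma u+2\operatorname{osc}(u^\top\Psi)^2,$$
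$$N_*(y)^2=\min\big\{|w|^2+\tfrac12\|r\|^2:\ y=\sigma\Sigma^{1/2}w+r\big\}.$$
By the Hahn–Banach theorem,
$$V\le\min_{B^\top u=v}N(u)^2=\Big(\min_{v^\top h=1}N_*(Bh)^2\Big)^{-1}.$$
Thus there are $h_*$, $w$ and $r$ such that, with $\tau=\|r\|$,
$$v^\top h_*=1,\qquad Bh_*=\sigma\Sigma^{1/2}w+r,\qquad|w|^2+\tau^2/2\le1/V.$$

Take $h=th_*$ with $t\sim N(0,\kappa)$. We can write
$$Y=\sigma\Sigma^{1/2}G+tr,\qquad G\mid t\sim N(tw,I).$$
Given $G$, the variable $t$ is Gaussian with precision $a=|w|^2+1/\kappa$, and the law of $v^\top Z$ is $\tau$-private in $t$. If $\tau>0$, Lemma 10 and rescaling give
$$\mathbb E(v^\top Z-t)^2\ge\frac{m(a/\tau^2)}{\tau^2}\ge\frac{c_\star}{a+\tau^2/2}.$$
If $\tau=0$, the error is at least $1/a$, so the last bound holds as well. Letting $\kappa\to\infty$ proves $R\ge c_\star V$.

If $\sigma=0$, we may take $w=0$, and then $\tau>0$. Inequality (11) in Appendix C gives $m(a)\to2$ as $a\to0$. The lower bound becomes $2/\tau^2\ge V$. ∎

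Parts (b) and (c) are proved in Appendix C.

**One-parameter models.** For $d=1$ and $\sigma>0$, the value $V$ is explicit. Suppose $s=\phi+r$, where both terms have mean zero and $\phi$ is square integrable. The Cauchy–Schwarz inequality applied to $1=\mathbb E\psi\phi+\mathbb E\psi r$ gives
$$\frac1V\le\frac{\mathbb E\phi^2}{\sigma^2}+\frac{(\mathbb E|r|)^2}{8}.\tag{8}$$
Choose $l,u>0$ such that
$$\mathbb E(s-u)_+=\mathbb E(-l-s)_+=\frac{2(u+l)}{\sigma^2}.\tag{9}$$
Such a pair exists. Indeed, as the common value of the two expectations rises from 0 to $\mathbb Es_+$, both thresholds decrease continuously to 0.

Let $\phi=[s]_{-l}^u$. It has mean zero, and
$$I_\sigma:=\mathbb E\big[s\,[s]_{-l}^u\big]=\mathbb E\phi^2+2(u+l)^2/\sigma^2.$$
The right side of (8) equals $I_\sigma/\sigma^2$, and $\psi=\phi/I_\sigma$ attains equality. Hence
$$V=\sigma^2/I_\sigma.\tag{10}$$

In the original units, the optimal local mean squared error is asymptotically between $c_\star/(nI_\sigma)$ and $1/(nI_\sigma)$. The clipped information $I_\sigma$ is an infinitesimal counterpart of the divergence $D_\varepsilon$, and (9) determines where to clip. If $\mathbb Es^2<\infty$, then $I_\sigma$ increases to the Fisher information as $\sigma\to\infty$.

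### 4.2. Inefficiency of independent noise

A *noise-adding estimator* has the form $f_n(\mathcal S)+\xi_n$. Here $f_n$ is any statistic, and $\xi_n$ is independent of the data with any distribution.

**Theorem 11.** Let $d=1$ and $\sigma>0$, and let $\theta_0$ be an interior point.

(a) Every sequence of $\varepsilon$-DP noise-adding estimators has $\mathsf{Loc}(\mathcal A,\theta_0)\ge V(\theta_0)$.

(b) If $P_{\theta_0}(0<|s_{\theta_0}|<x)>0$ for every $x>0$, then $R(\theta_0)<V(\theta_0)$.

Part (a) is proved in Appendix C. For part (b), observe that records with small scores do not exhaust the privacy budget. We spend their remaining budget on a nonlinear correction.

**Lemma 12.** Let $d=1$. Let $\psi$ and $\chi$ be bounded, with $\mathbb E\psi s=\mathbb E\chi s=1$ and $\operatorname{osc}(\psi\pm e_0\chi)\le\Delta$ for some $e_0>0$. Let $T$ be a smooth increasing diffeomorphism of $\mathbb R$ whose inverse $U$ satisfies
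$$\|1-U'\|_\infty+\Delta\|U''/U'\|_\infty\le e_0.$$
For the summary $(\psi,\chi)$, the kernel
$$Z=Y_2+T(Y_1-Y_2+\Delta L)\tag{M.2}$$
is given by an admissible function.

**Proof.** The assumption on oscillations gives $|y_1|+e_0|y_2|\le\Delta\|y\|$. Up to a constant, the log-density of $Z$ is
$$-\frac{|U(z-y_2)+y_2-y_1|}{\Delta}+\log U'(z-y_2).$$
It depends only on $y-(z,z)$. It is $1/\Delta$-Lipschitz in $y_1$ and $e_0/\Delta$-Lipschitz in $y_2$, so it is 1-Lipschitz for $\|\cdot\|$. ∎

**Proof of Theorem 11(b).** Take $\psi=[s]_{-l}^u/I_\sigma$ and $\Delta=(u+l)/I_\sigma$. Let $\chi$ be the multiple of $s\,1\{|s|\le\min(l,u)/2\}$ with $\mathbb E\chi s=1$, which exists by hypothesis. For small $e_0>0$, both $\psi\pm e_0\chi$ stay in $[-l/I_\sigma,u/I_\sigma]$.

Let $g$ be smooth and compactly supported. For small $|\eta|$, Lemma 12 applies to $T(x)=x+\eta g(x)$. At $h=0$, put $Z_0=Y_1+\Delta L$ and $D=Z_0-Y_2$. The risk of (M.2) is
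$$\mathbb E\big(Z_0+\eta g(D)\big)^2=V+2\eta\,\mathbb E[Z_0g(D)]+O(\eta^2).$$
If $R=V$, the linear term vanishes for every $g$, and so $\mathbb E[Z_0\mid D]=0$. However, the Gaussian and Laplace characteristic functions give
$$\mathbb E[Z_0e^{ixD}]=ix\,\mathbb E[e^{ixD}]\Big(\operatorname{Cov}(Y_1,Y_1-Y_2)+\frac{2\Delta^2}{1+\Delta^2x^2}\Big).$$
The factor $\mathbb Ee^{ixD}$ never vanishes, and the last factor is not constant. This is a contradiction. ∎

The last step follows the idea of Kagan, Linnik and Rao (1965), who characterize Gaussian noise by this kind of constant regression.

## 5. Implications to Infinite-Dimensional Models

The lower bound for a scalar target needs only one path through the model. Let $P$ belong to an arbitrary model with a real functional $\vartheta$. Let $\mathcal T$ be a linear space of integrable mean-zero functions. Suppose each $s\in\mathcal T$ is the score at $t=0$ of a two-sided path $P_t$ in the model, differentiable in total variation at $P_0=P$. Suppose also that along these paths
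$$\vartheta(P_t)=\vartheta(P)+t\,\dot\vartheta(s)+o(t)$$
for a linear map $\dot\vartheta$. With $\inf\emptyset=\infty$, define
$$V=\inf\big\{\sigma^2\operatorname{Var}_P\psi+2\operatorname{osc}(\psi)^2:\ \mathbb E_P\psi s=\dot\vartheta(s)\text{ for all }s\in\mathcal T\big\}.$$

**Corollary 13.** Assume (1). For every sequence of $\varepsilon$-DP estimators of $\vartheta$, the supremum over these paths of the local asymptotic squared-error risk is at least $c_\star V$. Conversely, each feasible $\psi$ gives an $\varepsilon$-DP estimator, depending on $P$, whose local risk along every path equals the objective at $\psi$.

**Proof.** Let $N(\psi)^2$ be the objective, with essential oscillation in place of oscillation. Changing $\psi$ on a null set shows that this does not alter $V$. Put $N_*(s)=\sup_{N(\psi)\le1}\mathbb E_P\psi s$.

On mean-zero functions, $N_*$ is equivalent to the $L^1(P)$ norm. Its dual norm is $N$, because the unit ball of $N$ is weak-* closed. The Hahn–Banach theorem gives
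$$V=\sup_{s\in\mathcal T\setminus\{0\}}\dot\vartheta(s)^2/N_*(s)^2.$$

Along a path with $\dot\vartheta(s)\ne0$, an estimator of $\vartheta$ yields an estimator of $t$ by an affine map. For that problem, (2) equals $N_*(s)^{-2}$. The proofs of Theorems 5 and 9(a) use only differentiability and injectivity of the derivative at the single point under consideration. They therefore give the lower bound.

For the converse, use
$$\vartheta(P)+\frac1n\sum_i\big(\psi(S_i)-\mathbb E_P\psi\big)+\frac{\operatorname{osc}(\psi)}{n\varepsilon}L.$$
Its bias along each path is $o(t)$, and its scaled variance tends to the objective at $\psi$. ∎

## Appendix A. A Helper Lemma

The next lemma turns a family of approximate solutions into an admissible function. Its averaging step is the classical Hunt–Stein argument.

**Lemma 14.** For each $\eta>0$ there are $\alpha,b>0$ with the following property. Let $\theta\in\Theta$, let $\Pi$ refine $\Pi_0$, and let $r\le C_1+2$. Suppose that for every $M$ some $(1+\alpha)$-private kernel for $\Pi$ satisfies $\mathbb E\,\ell_b(Z-h)\le r$ for all $|h|\le M$. Then $R_\Pi(\theta)\le r+\eta$.

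**Proof.** We choose $\alpha$ at the end.

*Removing the truncation.* Let $Z_0=\Gamma Y+\xi$, where $\xi$ is independent with density proportional to $e^{-\alpha|\xi|/C_0}$. By (4), this kernel is $\alpha$-private. The law of $E=Z_0-h$ does not depend on $h$, and its moments are bounded uniformly in $\theta$ and $\Pi$. We may therefore choose $t$, depending on $\alpha$ but not on $\theta$ or $\Pi$, with
$$3^p\,\mathbb E[\ell(E);\nu(E)>t]\le\alpha.$$
Set $b=(3t)^p$ and
$$Z'=Z_0+Q(Z-Z_0)\,1\{\nu(Z-Z_0)\le2t\}.$$
There are three cases.

- If $\nu(E)\le t$ and the indicator is one, then $\ell(Z'-h)=\ell(Z-h)\le b$.
- If $\nu(E)\le t$ and the indicator is zero, then $\nu(Z-h)>t$. Hence $\ell(Z'-h)=\ell(E)\le\ell_b(Z-h)$.
- If $\nu(E)>t$, then $\nu(Z'-h)\le3\nu(E)$.

Thus $Z'$ has risk at most $r+\alpha$ for $|h|\le M$. Its kernel $K'_M$ is $\lambda$-private with $\lambda=1+2\alpha$.

*Averaging.* Let $g$ be uniform on the ball of radius $M$, and put
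$$\bar K_M(A\mid y)=\mathbb E_g\,K'_M(A+g\mid y+Bg).$$
This kernel is $\lambda$-private, and its risk at $h=0$ is at most $r+\alpha$. Its output lies within $Ct+|\xi|$ of $\Gamma y$, so the laws are tight for each $y$. Also,
$$\big|\bar K_M(A+h\mid y+Bh)-\bar K_M(A\mid y)\big|\le C|h|/M.$$

By equicontinuity in $y$, a subsequence converges weakly for every $y$ as $M\to\infty$. The limit $K$ is $\lambda$-private and equivariant, meaning $K(A+h\mid y+Bh)=K(A\mid y)$. By Fatou's lemma, its risk is at most $r+\alpha$.

*Restoring the budget.* Draw $Z$ from $K$ at the input $y/\lambda+\sigma\sqrt{1-\lambda^{-2}}\,W'$, where $W'$ is an independent copy of $W$. Output $\lambda Z+\alpha G$, with $G$ an independent standard Gaussian vector.

The new kernel is 1-private and equivariant. It has a positive continuous density $k(z\mid y)$, so $F(y)=-\log k(0\mid y)$ is admissible. By Minkowski's inequality, its risk is at most
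$$\big(\lambda(r+\alpha)^{1/p}+C\alpha\big)^p.$$
For small $\alpha$, this is at most $r+\eta$ for all $r\le C_1+2$. ∎

## Appendix B. Proofs for Section 2

### B.1. Proof of Proposition 6

Take $\alpha$ and $b$ from Lemma 14, and choose $\delta$ with $C_0\delta\le\min(\alpha,\eta/b)$. Fix $M$, and let the summary $\Psi$ and the kernel $K$ witness $b$-feasibility. We simulate the experiment for $\Psi$ from the experiment for $\Pi=\{A_j\}$.

Let $m_j=\mathbb E_\theta[\Psi\mid A_j]$. On a null cell, let $m_j$ be any value of $\Psi$. Since $\|m_i-m_j\|\le1$, the map $Jy=\sum_jy_jm_j$ is a contraction between the two normed spaces. By the law of total covariance, there is an independent Gaussian vector $W'$ such that $JW_\Pi+W'$ has the law of $W_\Psi$.

Define
$$D=B_\Psi-JB_\Pi=\mathbb E_\theta\big[\Psi\,(s_\theta-\mathbb E_\theta[s_\theta\mid\Pi])^\top\big].$$
By (3), $\|Dh\|\le\delta|h|$. Given $Y=B_\Pi h+\sigma W_\Pi$, run $K$ on
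$$JY+D\Gamma Y+\sigma W'=B_\Psi h+\sigma(JW_\Pi+W')+\sigma D\Gamma W_\Pi.$$

The resulting kernel is $(1+C_0\delta)$-private. The last term on the right does not depend on $h$, and its expected norm is at most $C_0\delta$. It therefore changes the output law by at most $C_0\delta$ in total variation. The $\ell_b$-risk is thus at most $r+\eta$ for $|h|\le M$, and Lemma 14 completes the proof. ∎

### B.2. Proof of Corollary 7

For (a), we may assume $r\le C_1$. The number $r$ is $b$-feasible for every $b$, so Proposition 6 gives $R\le r+2\eta$ for every $\eta$.

For (b), first fix a partition $\Pi$ that refines $\Pi_0$. We show that $R_\Pi$ is continuous. Let $\theta$ and $\theta'$ have matrices $B$ and $B'$, and take an admissible kernel at $\theta'$ with risk at most $R_\Pi(\theta')+\eta$. In the experiment at $\theta$, apply it to
$$Y+(B'-B)\Gamma Y=B'h+\sigma W+\sigma(B'-B)\Gamma W.$$
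Couple the Gaussian noises at $\theta$ and $\theta'$ through the square roots of their covariance matrices.

If $|\theta-\theta'|$ is small, the new kernel is $(1+\alpha)$-private. For every $h$, its output law is within $\eta/b$ in total variation of the original one. Lemma 14 gives $R_\Pi(\theta)\le R_\Pi(\theta')+3\eta$. The same holds with the parameters exchanged, so $R_\Pi$ is continuous.

The function $\delta_\Pi$ is also continuous. A cell $A$ contributes half the variation norm on $A$ of $\dot P_\theta-\dot P_\theta(A)P_\theta(\cdot\mid A)$. This is continuous where $P_\theta(A)>0$. It is always at most $|\dot P_\theta|(A)$, which tends to zero near a parameter at which $A$ is null.

Finally, fix $\theta_0$ and $\eta$, and choose $\Pi$ with $\delta_\Pi(\theta_0)<\delta$. Proposition 6 gives $R\le R_\Pi\le R+3\eta$ on a neighborhood of $\theta_0$. Hence $R$ is continuous at $\theta_0$. ∎

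## Appendix C. Proofs for Section 4

### C.1. Proof of Theorem 9(b)

For the lower bound we use a weighted van Trees inequality, in the manner of Bobrovsky et al. (1987). Let $t\sim N(0,1/a)$ and $X=t+L$. Define $\gamma>0$ by $\gamma(1+\gamma)=a$, and put
$$w(x)=1-\frac{e^{-\gamma|x|}}{1+\gamma},\qquad G=w'(L)-w(L)\operatorname{sgn}L+a\,t\,w(L).$$

If $f(x,l)$ is the joint density of $(X,L)$, then $Gf=\partial_l(w(l)f)$. Integrating by parts gives $\mathbb E[G\mid X]=0$ and $\mathbb E[tG]=\mathbb Ew(L)$. By the Cauchy–Schwarz inequality,
$$m(a)\ge(\mathbb Ew)^2/\mathbb EG^2.$$

Since $|L|$ is standard exponential, $\mathbb Ew=1-(1+\gamma)^{-2}$ and
$$\mathbb E(w'-w\operatorname{sgn})^2=\mathbb E(1-e^{-\gamma|L|})^2=\frac{2\gamma^2}{(1+\gamma)(1+2\gamma)}=a(\mathbb Ew-\mathbb Ew^2).$$
The last term of $G$ is uncorrelated with the others and has second moment $a\,\mathbb Ew^2$. Hence $\mathbb EG^2=a\,\mathbb Ew$, and
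$$m(a)\ge\frac{2+\gamma}{(1+\gamma)^3},\qquad\Big(a+\frac12\Big)m(a)\ge1-\frac{\gamma}{2(1+\gamma)^3}.\tag{11}$$
The maximum of $\gamma/(1+\gamma)^3$ is $4/27$, so $c_\star\ge25/27$.

For the upper bound, take $a=1$. The residual $t-X/3$ has variance $2/3$. Let $g=\sin X-e^{-1/2}X/3$. From $\mathbb Ee^{ixX}=e^{-x^2/2}/(1+x^2)$ we compute
$$\mathbb E[(t-X/3)g]=\frac{e^{-1/2}}6,\qquad\mathbb Eg^2=\frac12-\frac{e^{-2}}{10}-\frac{e^{-1}}3<0.364.$$
Projecting the residual on $g$ reduces the error by more than $0.028$. Therefore $c_\star\le\frac32m(1)<0.96$. ∎

### C.2. Proof of Theorem 9(c)

The model below has two scales, like Example 1 of Asi et al. (2024). Fix $a>0$ and a large $\sigma$. Put $q=\sigma^{-3}$ and $\beta=\sigma\sqrt a$. On four points let
$$P=\Big(\frac q2,\frac q2,\frac{1-q}2,\frac{1-q}2\Big),\qquad s=\Big(\frac2q,-\frac2q,\beta,-\beta\Big),$$
and let $P_\theta=(1+\theta s)P$ for $\theta$ in a small interval around 0. We work at $\theta=0$. Apply (8), with $\phi$ the restriction of $s$ to the last two points. This gives $V\ge1/(a+\frac12)$.

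Now take
$$\psi=\big(\tfrac12,-\tfrac12,0,0\big),\qquad\chi=\frac{(0,0,1,-1)}{\beta(1-q)}.$$
These satisfy the assumptions of Lemma 12 with $\Delta=1$ and $e_0=\beta(1-q)/2$.

Let $T$ be any smooth increasing diffeomorphism that equals the identity outside a compact set. Since $e_0\to\infty$, the lemma applies to $T$ for all large $\sigma$. At $h=0$ we have $\operatorname{Var}Y_1=\sigma^2q/4\to0$ and $\operatorname{Var}Y_2\to1/a$. Hence
$$\limsup_{\sigma\to\infty}R\le\mathbb E\big(T(t+L)-t\big)^2,\qquad t\sim N(0,1/a).$$

The posterior mean of $t$ is a bounded function of $t+L$. It is nondecreasing because the Laplace density is log-concave. It is therefore an $L^2$ limit of such diffeomorphisms. We conclude that $\limsup_{\sigma\to\infty}R/V\le(a+\frac12)m(a)$. Taking the infimum over $a$ and using part (a) proves the claim. ∎

### C.3. Proof of Theorem 11(a)

We may restrict attention to values of $n$ at which the noise has finite variance. Let $X=\xi_n-\mathbb E\xi_n$, and let $a>0$ be a difference of values of $f_n$ on neighboring datasets. Privacy gives
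$$|\mathbb Eg(X+a)-\mathbb Eg(X)|\le(e^\varepsilon-1)\,\mathbb E|g(X)|.$$
The choices $g(x)=x$ and $g(x)=x|x|$ yield
$$a\le(e^\varepsilon-1)\,\mathbb E|X|,\qquad2a\,\mathbb E|X|-a^2\le(e^\varepsilon-1)\,\mathbb EX^2.$$
Thus the global sensitivity $\Delta_n$ of $f_n$ is finite, and
$$\operatorname{Var}\xi_n\ge(2-o(1))\,\Delta_n^2/\varepsilon^2.$$

Let $\mu(\theta)=\mathbb E_\theta\mathcal A_n$, and define
$$\psi_\theta(x)=\sum_i\mathbb E_\theta f_n(S_1,\dots,S_{i-1},x,S_{i+1},\dots,S_n).$$
Then $\operatorname{osc}\psi_\theta\le n\Delta_n$, and the product rule gives $\mu'(\theta)=\int\psi_\theta\,d\dot P_\theta$. Projection onto sums of functions of single records gives $\operatorname{Var}_\theta f_n\ge\operatorname{Var}_\theta(\psi_\theta)/n$.

Consequently, uniformly over $|\theta-\theta_0|\le M/(n\varepsilon)$,
$$\mathsf{Err}_n(\mathcal A,\theta)\ge n\varepsilon^2\operatorname{Var}_\theta\psi_\theta+(2-o(1))\operatorname{osc}(\psi_\theta)^2\ge(1-o(1))\,\mu'(\theta)^2\,V(\theta_0).$$
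The last step uses (C1). Replacing $P_\theta$ and $\dot P_\theta$ by their values at $\theta_0$ changes the variance by $o(1)\operatorname{osc}(\psi_\theta)^2$ and the integral by $o(1)\operatorname{osc}(\psi_\theta)$.

Let $r=\mathsf{Loc}(\mathcal A,\theta_0)<\infty$. For fixed $M$, pass to a subsequence on which the risk is at most $r+o(1)$ throughout this interval. The bias at each endpoint is then at most $(\sqrt r+o(1))/(n\varepsilon)$. By the mean value theorem, some $\theta$ in the interval has $\mu'(\theta)\ge1-\sqrt r/M-o(1)$.

Hence $r\ge(1-\sqrt r/M)^2V(\theta_0)$ for all large $M$. Letting $M\to\infty$ completes the proof. ∎
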